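\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amsthm,amssymb,algorithm,float}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\trace}{\operatorname{trace}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}

\title{\textbf{On the separating power of graph moments}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks without node correspondence are often compared through the traces of powers of their adjacency matrices. These graph moments are cheap to compute, but they depend only on the eigenvalues, and it has been unclear which models they can separate. We show that in sparse networks they separate whatever local statistics can. Our main result is an inverse spectral theorem: two degree-corrected blockmodels with bounded expected degrees have the same limiting spectral distribution if and only if they have the same local limit. In particular, finitely many moments of a single network identify a generic blockmodel. For a pair of arbitrary bounded graphons, the equivalence holds at all but finitely many values of the average degree. It follows that clustering by log moments is consistent under the condition that graphlet counts and Weisfeiler--Lehman features also require. We further show that the expected moments, as functions of the size and the density, determine the graphon completely.
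\end{abstract}

\section{Introduction}

In many applications each observation is an entire network, and one wants to sort the observations by the mechanism that produced them. When the networks have different node sets, the usual approach is to map each one to a vector of isomorphism invariants and to cluster the vectors. Two things must be checked for such a method. The vector should concentrate, and its limit should differ between the populations.

Mukherjee, Sarkar and Lin \cite{msl} proposed the logarithms of the \emph{graph moments} $m_k(A)=\trace(A/n)^k$ for this purpose, and called the method Network Clustering based on Log Moments (NCLM). In their experiments it outperformed graphlet kernels, notably on very sparse real networks. They proved concentration. They expected the population moments to separate many models, verified this in simple blockmodels, and left the general question open.

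There are good reasons to doubt that a general separation result exists. In a dense network the moments converge to the edge density and the cycle densities of the graphon, and many graphons share these. A sparse network looks locally like a tree, and almost every tree has the same spectrum as some other tree \cite{schwenk}. Moreover, each new even moment supplies one equation, while the number of tree densities appearing in it grows exponentially. So what do the eigenvalues of a sparse network say about the model behind it?

We show that they determine its whole local structure. For degree-corrected blockmodels, with any number of blocks and arbitrary bounded degree weights, the limiting spectral distribution determines the branching process that describes the neighborhood of a typical node. Even its restriction to an arbitrarily distant tail suffices. No genericity, connectivity or signal strength is assumed. For two arbitrary bounded graphons we obtain the same equivalence between spectrum and local limit outside a finite set of average degrees.

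These results give a consistency theorem for NCLM on networks of bounded or slowly growing degree. Its separation hypothesis is that the local limits of the populations differ. When they coincide, all features obtained by averaging over neighborhoods of fixed radius have the same limits too. Along the way we prove that the population summary of \cite{msl} separates any two non-equivalent graphons, at all but finitely many densities.

Section~\ref{sec:related} reviews related work, and Section~\ref{sec:frame} sets up the model and the algorithm. We state our results in Section~\ref{sec:theory}, illustrate them in Section~\ref{sec:ex}, and discuss what remains open in Section~\ref{sec:disc}. The proofs are in the appendix.

\section{Related work}\label{sec:related}

Our work touches two subjects: 1) comparing networks without node correspondence, and 2) the spectra of graphons and of sparse random graphs.

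On the first, graphlet kernels \cite{graphlet} and Weisfeiler--Lehman kernels \cite{wl} compare counts of small patterns. Bickel, Chen and Levina \cite{bcl} estimate blockmodels from counts of individual trees. Tests based on general network statistics are studied in \cite{ggcl}, where separation in the chosen statistic is a hypothesis. Other procedures sort the nodes under regularity assumptions on the degrees \cite{svg}, or match estimated blocks \cite{nma}. The cost of missing correspondence in two-sample testing is studied in \cite{dan}. Maugis, Olhede and Wolfe \cite{mow} show that expected closed walk counts are dominated by cycles and trees. In discussing that work, the authors of \cite{msl} regard the tree terms as uninformative. Our consistency theorem rests entirely on those terms.

On the second, cospectral graphons are characterized in \cite{hils}, and geometric examples are given in \cite{bkn}. These papers concern the integral operator of the graphon, which governs the dense case. At bounded degree, the limiting spectral distribution was constructed in \cite{ksv,bl}. Closest to our setting, Avena, Hazra and Malhotra \cite{ahm} compute its moments and Stieltjes transform for inhomogeneous graphs. All of this work goes from the model to the spectrum, and we are not aware of an earlier converse.

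Our proofs use several known ideas. Large eigenvalues of sparse Erd\H{o}s--R\'enyi graphs come from nodes of large degree \cite{ks}, and they can be expanded in the statistics of the surrounding neighborhoods \cite{adk,hm}. The pruning and the degree classes in Proposition~\ref{prop:tail} follow those papers. We need the expansion to every order and for inhomogeneous graphs, so we prove it in full. Our main step is to invert this expansion by using the integrality of its coefficients. For general graphons we use the Schur complement calculus for attaching trees to a graph, which is familiar from \cite{schwenk}.

\section{A framework for sparse networks}\label{sec:frame}

A \emph{graphon} is a bounded symmetric measurable function $f:[0,1]^2\to[0,\infty)$. We write $A\sim\G(n,\rho f)$ if $\xi_1,\dots,\xi_n$ are i.i.d.\ uniform on $[0,1]$ and, given these, the entries $A_{ij}=A_{ji}$, $i<j$, are independent Bernoulli variables with means $\rho f(\xi_i,\xi_j)\le1$. The diagonal is zero. Our main interest is in $\rho=c/n$. Since $cf$ is again a graphon, we may take $c=1$ when $c$ is fixed.

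Let $d(x)=\int f(x,y)\,dy$. For a graph $F$ with $v(F)$ nodes and $e(F)$ edges, let
\[
t(F,f)=\int\prod_{ij\in E(F)}f(x_i,x_j)\prod_i dx_i .
\]
Two graphons are \emph{equivalent} if these densities agree for all connected $F$. This holds exactly when they generate the same random graphs \cite{lovasz}. A \emph{degree-corrected blockmodel} is a graphon of the form
\[
f(x,y)=\theta(x)\theta(y)B_{\sigma(x)\sigma(y)},
\]
where $\sigma$ takes finitely many values, $B$ is symmetric and nonnegative, and $\theta\ge0$ is any bounded measurable function. It is a \emph{blockmodel} if $\theta\equiv1$.

\subsection{The local limit and the spectrum}

Let $\cT_f$ be the following random rooted tree. The root has a uniform type in $[0,1]$, and the types of the children of a node of type $x$ form a Poisson process with intensity $f(x,y)\,dy$. Let $\Lambda_f$ be the law of this tree after the types are erased. We call $\Lambda_f$ the \emph{local limit}, and we use two known facts about it.

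First, in $\G(n,f/n)$ the node average of any bounded function of the neighborhood of fixed radius converges in probability to its mean under $\Lambda_f$. See \cite{bjr} and \cite[Chapter 3]{vdh}; measurable $f$ are covered by $L^1$ approximation with blockmodels. Second, by \cite{gr,hhl},
\begin{equation}\label{eq:trees}
\Lambda_f=\Lambda_{f'}\quad\Longleftrightarrow\quad t(F,f)=t(F,f')\ \text{ for every tree }F.
\end{equation}

For a connected graph $F$, let $w_k(F)$ be the number of closed walks of length $2k$ in $F$ that use every edge, divided by $|\mathrm{Aut}(F)|$. Summing over isomorphism types, we have
\begin{equation}\label{eq:mean}
\E\trace A^{2k}=\sum_{F\text{ connected}}w_k(F)\,n(n-1)\cdots(n-v(F)+1)\,\rho^{e(F)}\,t(F,f).
\end{equation}
When $\rho=1/n$ the trees dominate, and $n^{-1}\trace A^{2k}$ converges to
\[
M_k(f)=\sum_{F\text{ a tree}}w_k(F)\,t(F,f).
\]
The empirical distribution of the eigenvalues of $A$ converges to the symmetric probability measure $\mu_f$ with these even moments (Proposition~\ref{prop:mom}).

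\subsection{Clustering by log moments}

We observe $T$ networks $A_i\sim\G(n_i,cf_{z_i}/n_i)$ with $n_i\ge n$. The graphons $f_1,\dots,f_K$ are unknown and have positive integrals. The labels $z_i$ are unknown, and each of $1,\dots,K$ occurs. We use the following version of the algorithm of \cite{msl}.

\begin{algorithm}[H]
\caption{NCLM for sparse networks}\label{alg}
\begin{algorithmic}[1]
\State {\bf Features.} Compute $g_i=\big(\log(n_i^{-1}\trace A_i^{2k})\big)_{1\le k\le J}$ for each network.
\State {\bf Distances.} Put $\hat D_{ij}=\|g_i-g_j\|$.
\State {\bf Grouping.} Apply single linkage to $\hat D$, stopping at $K$ clusters.
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Note:} We omit the odd traces, since they can vanish in a sparse network. For networks of equal size, our features differ from $\log m_{2k}$ by constants, which do not affect $\hat D$. Single linkage replaces the spectral clustering step of \cite{msl} to keep the analysis short.

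\section{Theory}\label{sec:theory}

This section states the results and explains the ideas behind them. Complete proofs are in Appendix~\ref{sec:proofs}.

\subsection{Results on blockmodels}

\begin{thm}[The spectrum determines the local limit]\label{thm:main}
For degree-corrected blockmodels $f$ and $f'$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\Lambda_f=\Lambda_{f'}$.
\item[(ii)] $M_k(f)=M_k(f')$ for every $k\ge1$.
\item[(iii)] The measures $\mu_f$ and $\mu_{f'}$ agree on some half-line $(z,\infty)$.
\end{enumerate}
\end{thm}

The content is that (iii) implies (i). A node of large degree creates an eigenvalue whose square $u$ satisfies, to high accuracy,
\[
u=S_0+\frac{S_1}{u}+\frac{S_2}{u^2}+\cdots .
\]
Here $S_j$ counts closed walks of length $2j$ in the subtrees hanging from the neighbors of the node. The $S_j$ are integers of the same order as $u$, so they act as digits in base $u$, and a single eigenvalue encodes all of them up to carries. The carries can be resolved because a subtree consists of a single node with positive probability. The fluctuations of the digits then reveal the law of the subtrees.

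\begin{cor}\label{cor:block}
For every $q$ there is a $J(q)$ with the following property. If two blockmodels $f,f'$ with at most $q$ blocks satisfy $M_k(f)=M_k(f')$ for $k\le J(q)$, then $\Lambda_f=\Lambda_{f'}$. If, in addition, $f$ has $q$ blocks of positive size with distinct expected degrees, then $f'$ has the same block sizes and the same matrix $B$, up to relabeling.
\end{cor}

Thus finitely many traces identify a generic blockmodel at every average degree, even one too small for a giant component.

\subsection{Results on general graphons}

The \emph{cycle rank} of a connected graph $F$ is $e(F)-v(F)+1$. When $\rho=c/n$, the graphs of cycle rank $r$ contribute to \eqref{eq:mean} at order $n^{1-r}$, with coefficient
\[
M_k^{(r)}(f;c)=\sum_{F\text{ of cycle rank }r}w_k(F)\,t(F,f)\,c^{e(F)} .
\]
In particular $M_k^{(0)}(f;c)=M_k(cf)$. Although these sums mix many graphs, they lose no information.

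\begin{thm}[Moments determine densities]\label{thm:gen}
Let $f,f'$ be graphons and let $r\ge0$. Suppose that $M_k^{(r)}(f;c)=M_k^{(r)}(f';c)$ as polynomials in $c$ for every $k\ge1$. Then $t(F,f)=t(F,f')$ for every connected $F$ of cycle rank $r$.
\end{thm}

The proof attaches many leaves to each node of $F$, until the resulting graph can be recognized from its largest eigenvalue. The density of that graph can be read from the moments, and the leaves are then removed by polynomial approximation.

\begin{cor}\label{cor:gen}
Let $f,f'$ be graphons.
\begin{enumerate}
\item[(a)] If $\Lambda_f\ne\Lambda_{f'}$, there is a $k$ such that $M_k(cf)\neq M_k(cf')$ for all but finitely many $c>0$. If $\Lambda_f=\Lambda_{f'}$, then $\mu_{cf}=\mu_{cf'}$ for all $c>0$.
\item[(b)] If $f,f'\le1$ are not equivalent, there is a $k$ such that, for all but finitely many $\rho\in(0,1]$, the values of $\E m_{2k}(A)$ under $\G(n,\rho f)$ and $\G(n,\rho f')$ differ for all large $n$.
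\end{enumerate}
\end{cor}

Part (b) is a separation result for the population summary $(\log\E m_k(A))_{k\le J}$ of \cite{msl}. The gap it provides may be smaller than the fluctuations of one network. The gaps in part (a) and in Theorem~\ref{thm:main} are visible in one network, and this is what clustering needs.

\subsection{Results on NCLM}

\begin{thm}[Consistency]\label{thm:nclm}
Suppose that $\Lambda_{f_1},\dots,\Lambda_{f_K}$ are distinct, and fix a sufficiently large $J$. There is a finite set $\mathcal E\subset(0,\infty)$ such that, for every $c\notin\mathcal E$, Algorithm~\ref{alg} recovers the clusters exactly with probability at least $1-C(c)T/n$. For degree-corrected blockmodels, $\mathcal E$ is empty. In all cases $C(c)=O(c^{6J})$ as $c\to\infty$.
\end{thm}

The constants depend on $J$ and on the graphons. If $T=O(n^{1-\epsilon})$ and $c=n^{o(1)}\to\infty$, as with logarithmic degrees, the theorem gives consistency for all graphons with distinct local limits. At bounded degree one can avoid $\mathcal E$ almost surely: draw one number uniformly from $(0,1)$, and keep each edge of each network independently with that probability.

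\medskip
\noindent\textbf{Note:} If $\Lambda_{f_1}=\Lambda_{f_2}$, then the per-node counts of connected graphlets have the same limits in the two populations. So do the frequencies of Weisfeiler--Lehman colors after any fixed number of rounds. In this sense none of these features separates a pair of degree-corrected blockmodels that the graph moments fail to separate.

\section{Examples}\label{sec:ex}

\subsection{Sparsity can help}

Let $f(x,y)=\theta(x)\theta(y)$ and $b_j=\int\theta^j$. In the dense model $\G(n,f)$, we have $m_2(A)\to b_1^2$ and $m_k(A)\to b_2^k$ for $k\ge3$. The limiting moments therefore reveal only $b_1$ and $b_2$. In the sparse model they reveal the whole law of $\theta$, by Theorem~\ref{thm:main}.

For instance, let $\theta$ take the values $0.3$ and $0.7$ with equal probabilities, and let $\theta'$ take the values $0.4$ and $0.9$ with probabilities $4/5$ and $1/5$. Both have $b_1=0.5$ and $b_2=0.29$, so their dense limits agree. Their values of $b_3$ are $0.185$ and $0.197$. Counting closed walks of length six gives
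\[
M_3(cf)=c\,b_1^2+6c^2b_1^2b_2+c^3(2b_1^3b_3+3b_1^2b_2^2),
\]
which separates them at every $c>0$.

\subsection{The role of the hypotheses}

Theorem~\ref{thm:main} does not extend to arbitrary locally tree-like networks. Take two non-isomorphic cospectral trees, and form a network from disjoint copies of each. The two networks have the same spectrum and different local limits.

The hypothesis of Theorem~\ref{thm:nclm} cannot simply be dropped either. The balanced two-block model with link probabilities $a/n$ and $b/n$ has the same local limit as the Erd\H{o}s--R\'enyi model of the same average degree. If $(a-b)^2<2(a+b)$, the two models are contiguous \cite{mns}, and no method clusters them consistently. If $(a-b)^2>2(a+b)$, they can be told apart by counting cycles of growing length \cite{mns}, which is not a local statistic.

\section{Discussion}\label{sec:disc}

We have studied which network models can be separated by traces of powers of the adjacency matrix. For sparse degree-corrected blockmodels the answer is exact: the limiting moments differ if and only if the local limits do. For general graphons the same is true outside a finite set of average degrees. This supplies the separation step for clustering by log moments, in the regime where the moments are cheapest to compute.

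Two questions remain open. We have not shown that the exceptional set is empty for every pair of graphons, and we know no pair for which it is nonempty. Also, our proofs give no useful bound on $J$ or on the size of the gaps. It would be valuable to know how $J(q)$ grows with the number of blocks.

\appendix
\section{Proofs and related discussions}\label{sec:proofs}

Throughout, $L\ge1$ is an upper bound for the graphons under consideration. We use the following consequence of the Weierstrass approximation theorem twice: a finite signed measure on $(0,L]$ is zero if all its moments of sufficiently high order vanish.

\subsection{Moments}

For a rooted tree, let $W_j$ be the number of closed walks of length $2j$ from the root, with $W_0=1$. Let $S_j$ be the sum of $W_j$ over the subtrees rooted at the children of the root. Thus $S_0=W_1$ is the degree of the root, and $S_1$ is its number of grandchildren. Cutting a walk at its returns to the root shows that the formal series $W(\zeta)=\sum W_j\zeta^j$ and $S(\zeta)=\sum S_j\zeta^j$ satisfy
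\begin{equation}\label{eq:rec}
W(\zeta)=\frac1{1-\zeta S(\zeta)} .
\end{equation}
Whatever the type of its root, $\cT_f$ can be embedded in a Poisson$(L)$ Galton--Watson tree. So all $W_j$ and $S_j$ have finite moments of every order.

\begin{prop}[Convergence of moments]\label{prop:mom}
If $A\sim\G(n,cf/n)$, then
\[
\E\big(n^{-1}\trace A^{2k}-M_k(cf)\big)^2\le C_{k,L}(1+c)^{4k}/n .
\]
Moreover $M_k(f)=\E W_k(\cT_f)\le(4kL)^k$. For $c=1$, the empirical eigenvalue distribution converges weakly in probability to a symmetric measure $\mu_f$, which is determined by these moments.
\end{prop}

\begin{proof}
By \eqref{eq:mean}, the bias is $O((1+c)^{2k}/n)$. The trace is a sum of indicators indexed by closed walks, and walks with no common node have independent indicators. Two walks with a common node trace out a connected graph with $e\le4k$ edges and at most $e+1$ nodes. Hence the trace has variance $O(n(1+c)^{4k})$.

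For a rooted tree $F$, the density $t(F,f)$ is the expected number of root-preserving embeddings of $F$ in $\cT_f$. So both $M_k(f)$ and $\E W_k(\cT_f)$ equal the sum of $t(F,f)$ over the isomorphism types of closed walks of length $2k$ that trace out a tree $F$. Such a type is specified by its $k$ outward steps and, for each of these, one of at most $k$ choices of an old or new child. This gives the bound $(4kL)^k$, and hence Carleman's condition. A closed walk of odd length contains a cycle, so the odd traces have bounded expectation. The method of moments completes the proof.
\end{proof}

\subsection{Blockmodels}

Let $p(N)=\P(S_0=N)$ in $\cT_f$. When $S_0\ge1$, let $u_R$ be the unique positive solution of
\begin{equation}\label{eq:uR}
u=\sum_{j=0}^R S_ju^{-j}.
\end{equation}

\begin{prop}[The tail of the spectrum]\label{prop:tail}
Let $f$ be a graphon with positive integral. Fix $L_0,\gamma>0$, an integer $L_1\ge\max\{2L_0+2,\,200L\}$, and an integer $R\ge2(L_1+\gamma+1)$. As $N\to\infty$,
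\[
\int_0^\infty\varphi(z^2)\,\mu_f(dz)=\E\big[\varphi(u_R)\one\{|S_0-N|\le L_1\}\big]+O(N^{-\gamma}p(N)),
\]
uniformly over $1$-Lipschitz functions $\varphi$ supported on $[N-L_0,N+L_0]$.
\end{prop}

\begin{proof}
Since $j!\,p(j)=\int d(x)^je^{-d(x)}dx$, the Cauchy--Schwarz inequality gives
\[
0<c_0:=p(1)/p(0)\le (j+1)p(j+1)/p(j)\le L .
\]
Consequently
\begin{equation}\label{eq:ratio}
\begin{gathered}
p(N)\ge N^{-N}e^{-O(N)},\qquad p(N-j)\le(N/c_0)^jp(N),\\
\E[S_0\one\{S_0\ge N-L_1\}]=O(N^{L_1+1}p(N)).
\end{gathered}
\end{equation}
Call a quantity \emph{negligible} if it is $O(N^{-\gamma'}p(N))$ for every $\gamma'$. We fix a large $N$, work in $\G(n,f/n)$, and let $n\to\infty$. The proportion of nodes with a given local property then converges to its probability at the root of $\cT_f$. Put $\ell=\lceil\log^2N\rceil$.

\medskip\noindent\emph{Step 1: pruning.}
Call a node \emph{heavy} if its degree in the original graph exceeds $N^{3/4}$, and a \emph{hub} if it exceeds $2N/3$. Simultaneously delete
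\begin{enumerate}
\item[(1)] all nodes of degree greater than $2N$;
\item[(2)] all heavy nodes from which more than $\sqrt N$ paths of length one or two lead to heavy nodes;
\item[(3)] all hubs within distance $\ell$ of another hub.
\end{enumerate}
These events are increasing, so we may bound their probabilities in the Poisson$(L)$ tree. Event (1) has probability at most $N^{-2N}e^{O(N)}$. By a first moment bound, event (3) has probability at most
\[
\ell L^\ell\,\P(\mathrm{Poisson}(L)+1>2N/3)^2\le N^{-4N/3}e^{O(N)} .
\]
Outside event (1), the second generation has more than $N^2$ nodes with probability $e^{-\Omega(N^2)}$. A generation of at most $N^2$ nodes contains $\sqrt N/2$ or more heavy nodes with probability at most $(N^2e^{-N^{3/4}})^{\sqrt N/2}$. This bounds event (2).

By \eqref{eq:ratio}, the proportion of deleted nodes is negligible. By Cauchy interlacing, deleting a node changes the sum $\sum_{\lambda>0}\varphi(\lambda^2)$ over eigenvalues by at most the total variation of $\varphi$, which is at most $2L_0$. So we may work with the pruned graph.

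\medskip\noindent\emph{Step 2: the graph without its hubs.}
Let $\mathcal H$ be the set of remaining hubs. Listing them first, write the pruned adjacency matrix as $\left(\begin{smallmatrix}0&X\\X^\top&Y\end{smallmatrix}\right)$. The rows of $X$ have disjoint supports, so $\|X\|^2\le2N$. We claim that $\|Y\|\le0.85\sqrt N$ with probability tending to one.

Let $\kappa=\lceil e^2L\rceil$. The probability that, for some $s\ge1$, some $s$ nodes span at least $\kappa s$ edges is at most
\[
\sum_{s=1}^n\Big(\frac{en}s\Big)^s\Big(\frac{esL}{2\kappa n}\Big)^{\kappa s}\le\sum_{s=1}^n\Big(\frac s{4en}\Big)^s\to0 .
\]
If there is no such set, repeatedly removing a node of least degree gives an orientation with out-degrees at most $2\kappa$. The squared norm of a nonnegative matrix is at most its largest row sum times its largest column sum. Hence any subgraph of maximum degree $\Delta$ has norm at most $2\sqrt{2\kappa\Delta}$.

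The edges of $Y$ with both or neither endpoint heavy form a subgraph of maximum degree at most $N^{3/4}$, and so have norm $O(N^{3/8})$. The other edges form a bipartite graph, with a matrix $Z$ whose rows are the heavy nodes that are not hubs. By rule (2), the row sums of $ZZ^\top$ are at most $2N/3+\sqrt N$. Since $\sqrt{2/3}<0.82$, the claim follows.

\medskip\noindent\emph{Step 3: one eigenvalue for each hub.}
For $z\ge z_0:=0.9\sqrt N$, the number of eigenvalues above $z$ equals the number of negative eigenvalues of the Schur complement
\[
\Gamma(z)=zI-X(zI-Y)^{-1}X^\top=zI-\sum_{k\ge0}z^{-k-1}XY^kX^\top .
\]
By rule (3), the terms with $k\le\ell-2$ are diagonal. So the off-diagonal part of $\Gamma(z)$ has norm at most $\delta=O(\sqrt N\,0.95^\ell)$, which decays faster than every power of $N$.

Each $\Gamma_{vv}$ has derivative at least $1$. Let $z_v$ be its zero in $[z_0,\infty)$, or $z_0$ if there is none. By Weyl's inequality, for $z\ge z_0+\delta$ the number of eigenvalues above $z$ lies between $\#\{v:z_v>z+\delta\}$ and $\#\{v:z_v>z-\delta\}$. Integrating against the derivative of $\varphi(z^2)$ gives
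\begin{equation}\label{eq:match}
\sum_{\lambda>0}\varphi(\lambda^2)=\sum_{v\in\mathcal H'}\big(\varphi(z_v^2)+O(\sqrt N\delta)\big),\qquad
\mathcal H'=\{v\in\mathcal H:z_v^2\ge N-L_0-1\}.
\end{equation}

\medskip\noindent\emph{Step 4: locating the eigenvalues.}
We may ignore the $o(n)$ nodes whose $\ell$-neighborhood contains a cycle. For any other node $v$, define $S_j$ and $u_R$ from its neighborhood in the original graph. If $x_v$ is the corresponding row of $X$ and $z_v>z_0$, then
\begin{equation}\label{eq:zv}
z_v^2=\sum_{k\ge0}z_v^{-k}\,x_vY^kx_v^\top .
\end{equation}
We have $x_vx_v^\top\le S_0$, $x_vYx_v^\top=0$ and $\|Yx_v^\top\|^2\le S_1$. Since $\|Y\|/z_v<0.95$, it follows that $z_v^2\le S_0+25S_1/N$.

Suppose that $v\in\mathcal H'$ has degree $N-j$ with $j>L_1$. Then $S_1\ge jN/50$. Given a root degree of at most $N$, the mean of $e^{S_1}$ is at most $e^{2LN}$. So the limiting proportion of such nodes is at most $\sum_{j>L_1}(N/c_0)^je^{-jN/100}p(N)$, which is negligible.

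It remains to consider nodes with $N-L_1\le S_0\le2N$. Call such a node \emph{clean} if all other nodes within distance $\ell$ have degree at most $N^{1/4}$. The limiting proportion that are not clean is at most $\ell L^\ell e^{-N^{1/4}}\E[S_0\one\{S_0\ge N-L_1\}]$, which is negligible.

No node within distance $\ell$ of a clean node $v$ is deleted, including $v$ itself. Thus $v\in\mathcal H$ and $z_v^2\ge S_0$. In particular, $\varphi(z_v^2)=0$ if $S_0>N+L_1$. For $k<\ell$, the quantity $x_vY^kx_v^\top$ vanishes if $k$ is odd, and equals $S_j\le2N^{1+j/2}$ if $k=2j$. The terms of \eqref{eq:zv} with $k\ge\ell$ sum to $O(N\,0.95^\ell)$. So $z_v^2$ solves \eqref{eq:uR} up to an error $O(N^{1-R/2})$. The difference of the two sides of \eqref{eq:uR} has derivative at least $1$, and therefore $z_v^2=u_R+O(N^{1-R/2})$.

Substitute this in \eqref{eq:match}, divide by $n$, and let $n\to\infty$. By \eqref{eq:ratio}, the total error is $O(N^{L_1+1-R/2}p(N))=O(N^{-\gamma}p(N))$.
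\end{proof}

All moment generating functions below are formal power series. Their convergence is never needed.

\begin{prop}[Independence of powers]\label{prop:ind}
Let $\psi_1,\dots,\psi_r,\chi_1,\dots,\chi_r$ be real formal power series in finitely many variables, each with constant term $1$, and let the $\psi_i$ be distinct. There are $r$ monomials and a constant $C$ such that the following holds for all large integers $N$ and all real $x_i$. If the coefficients of these monomials in $\sum_i x_i\chi_i\psi_i^N$ are at most $\epsilon$ in absolute value, then $\max_i|x_i|\le N^C\epsilon$.
\end{prop}

\begin{proof}
Since $\psi_i^N=\sum_j\binom Nj(\psi_i-1)^j$, each coefficient of $\chi_i\psi_i^N$ is a polynomial in $N$. Arrange these polynomials in a matrix with $r$ columns and one row for each monomial. If the columns were dependent over $\R(N)$, there would be polynomials $q_i$, not all zero, with $\sum_iq_i(N)\chi_i\psi_i^N=0$ for all $N\ge0$. But over a field of characteristic zero, the sequences $(N^j\psi_i^N)_{N\ge0}$ with distinct nonzero $\psi_i$ are linearly independent. Applied to the field of fractions of the power series ring, this gives a contradiction. So some $r\times r$ minor is a nonzero polynomial, and Cramer's rule gives the bound.
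\end{proof}

We next describe the local limit of a degree-corrected blockmodel. Discard the types with $d(x)=0$, which produce the one-node tree $\bullet$, and then discard the blocks of measure zero. For each remaining block $a$, let $\pi_a$ be the image under $d$ of Lebesgue measure on the block. This is a finite measure on $(0,L]$. Put
\[
\omega_a=\int y\,\pi_a(dy),\qquad P_{ab}=\frac1{\omega_a}\iint_{a\times b}f .
\]
A node in block $a$ with expected degree $y$ has Poisson$(y)$ children. Each child independently lies in block $b$ with probability $P_{ab}$, and its expected degree then has law $y'\pi_b(dy')/\omega_b$. The subtrees of the children are therefore i.i.d., with a law $\nu_a$ that depends only on $a$.

The matrix $P$ is stochastic, and $\omega_aP_{ab}=\omega_bP_{ba}$. Call the model \emph{connected} if it has at least one block and $P$ is irreducible. In general the blocks split into closed irreducible sets. Setting $f$ to zero outside one such set gives a connected model, which we call a \emph{component} of $f$. The signed measure $\Lambda_f-\delta_\bullet$ is the sum of the corresponding measures of the components.

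For blocks $a,b$, possibly of different models, write $a\sim b$ if $W_1,W_2,\dots$ have the same joint moments under $\nu_a$ and $\nu_b$.

\begin{prop}[One block determines its component]\label{prop:comp}
Let $f,f'$ be connected degree-corrected blockmodels. If $a\sim a'$ for some block $a$ of $f$ and some block $a'$ of $f'$, then $\Lambda_f-\delta_\bullet$ is a positive multiple of $\Lambda_{f'}-\delta_\bullet$.
\end{prop}

\begin{proof}
Consider the blocks of both models together, and let $\cC$ range over the classes of $\sim$. Let $\psi_\cC$ be the moment generating function of $(W_1,\dots,W_m)$ under $\nu_b$ for $b\in\cC$. Take $m$ so large that the $\psi_\cC$ are distinct. For any block $a$, the joint law of the class and the expected degree of a child is
\[
Q_a(\cC,dy)=\sum_{b\in\cC}P_{ab}\,y\,\pi_b(dy)/\omega_b .
\]
For every $N$ we have
\begin{equation}\label{eq:level}
\E_{\nu_a}\big[e^{s_1S_1+\dots+s_mS_m}\one\{S_0=N\}\big]=\sum_\cC\psi_\cC(s)^N\int\frac{y^Ne^{-y}}{N!}\,Q_a(\cC,dy).
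\end{equation}

The left side depends only on the class of $a$. Indeed, by \eqref{eq:rec} each $S_j$ is a polynomial in the $W_i$, so the joint moments of the $S_j$ depend only on the class. For a monomial $\Phi$ in the $S_j$, the function $w\mapsto\E_{\nu_a}[\Phi e^{wS_0}]$ is entire, because $S_0$ has all exponential moments. It is thus determined by the joint moments. Its restriction to the imaginary axis has Fourier coefficients $\E_{\nu_a}[\Phi\one\{S_0=N\}]$.

Subtract \eqref{eq:level} for two blocks in the same class. By Proposition~\ref{prop:ind}, the integrals on the right agree for every $\cC$ and all large $N$. Hence $Q_a$ depends only on the class of $a$, and we may write $Q_\cC$. So if we label nodes by class and expected degree, the two branching processes follow the same offspring rule.

It remains to compare the roots. Let $\pi(\cC,\cdot)$ and $\omega(\cC)$ be the sums of $\pi_b$ and $\omega_b$ over the blocks $b$ of $f$ in $\cC$. Define $\pi'$ and $\omega'$ in the same way for $f'$. From $\sum_a\omega_aP_{ab}=\omega_b$ we get
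\begin{equation}\label{eq:stat}
y\,\pi(\cC,dy)=\sum_{\cC'}\omega(\cC')\,Q_{\cC'}(\cC,dy).
\end{equation}
Integrating shows that $\omega$ is stationary for the Markov chain that $Q$ induces on the classes. Its support is closed and irreducible, since $f$ is connected. The same holds for $\omega'$. The two supports meet by assumption, so they coincide, and $\omega=\beta\omega'$ for some $\beta>0$. Then \eqref{eq:stat} gives $\pi=\beta\pi'$.

Finally, if $\Lambda_{\cC,y}$ is the law of the tree started from the label $(\cC,y)$, then $\Lambda_f-\delta_\bullet=\sum_\cC\int(\Lambda_{\cC,y}-\delta_\bullet)\,\pi(\cC,dy)$. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:mom} gives (i)$\Rightarrow$(ii)$\Rightarrow$(iii). Assume that (iii) holds and (i) fails.

\medskip\noindent\emph{Step 1: cancelling common components.}
Split $f$ and $f'$ into components, and merge proportional terms using Proposition~\ref{prop:comp}. We obtain
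\[
\Lambda_f-\Lambda_{f'}=\sum_{i=1}^r\beta_i(\Lambda_{f_i}-\delta_\bullet),
\]
where $r\ge1$, every $\beta_i\neq0$, the $f_i$ are connected, and $a\not\sim b$ whenever $a,b$ are blocks of different $f_i$. By Proposition~\ref{prop:mom}, the measures $\mu_f-\mu_{f'}$ and $\sum_i\beta_i(\mu_{f_i}-\delta_0)$ have the same moments. Moving the negative terms to the opposite sides and using Carleman's condition, we see that they are equal. So $\sum_i\beta_i\mu_{f_i}$ vanishes on a half-line.

From now on $a$ and $b$ range over the blocks of $f_1,\dots,f_r$. Put $\beta_a=\beta_i$ if $a$ is a block of $f_i$, and let
\[
p_a(N)=\int\frac{y^Ne^{-y}}{N!}\,\pi_a(dy),\qquad p(N)=\sum_ap_a(N)>0 .
\]
We will show that $p_{a_0}(N)=o(p(N))$ for every block $a_0$. Summing over $a_0$ then gives a contradiction.

\medskip\noindent\emph{Step 2: a test function that reads the digits.}
Choose $m\ge2$ so large that any two blocks with $a\not\sim b$ differ in a joint moment of $W_1,\dots,W_{m-1}$. Let $\mathbb A\cong\R^m$ be the abelian group of real polynomials in $\zeta$ with constant term $1$, under multiplication modulo $\zeta^{m+1}$. Those with integer coefficients form a closed discrete subgroup $\mathbb L$. Write $[\zeta^j]$ for the coefficient of $\zeta^j$.

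Let $\alpha_a\in\mathbb A$ be the truncation of $\E_{\nu_a}W(\zeta)$. Fix $a_0$ and put $\alpha=\alpha_{a_0}$. Choose a compact neighborhood $V$ of $\alpha$ so small that
\begin{itemize}
\item $\alpha$ is the only point of $\bigcup_a\alpha_a\mathbb L$ in $V$, and
\item no two distinct points of $V$ have their ratio in $\mathbb L$.
\end{itemize}
Let $\eta$ be a Lipschitz function on $\mathbb A$ that equals $1$ near $\alpha$ and vanishes outside $V$. For a monomial $\Phi$ in the coefficients of $\zeta^2,\dots,\zeta^m$, define
\[
\varphi(u)=\sum_{U\in\mathbb L:\ [\zeta]U=-N}\Phi(U)\;\eta\Big(\frac{U}{1-u\zeta}\Big).
\]

For each $u$, at most one $U\in\mathbb L$ has $U/(1-u\zeta)\in V$. For the terms in the sum, the linear coefficient of this ratio is $u-N$. So $\varphi$ is supported on $[N-L_0,N+L_0]$ for a constant $L_0$. For a contributing term, $U$ has coefficients $O(N)$, and the derivative of $U/(1-u\zeta)$ in $u$ has coefficients $N^{O(1)}$. Hence $\varphi$ and its Lipschitz constant are bounded by a fixed power of $N$. As $\gamma$ is arbitrary in Proposition~\ref{prop:tail}, that proposition applies to $\varphi$ after rescaling.

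\medskip\noindent\emph{Step 3: evaluating the test function.}
Let $\mathcal B$ be the set of blocks $a$ for which $h_a:=\alpha/\alpha_a$ lies in $\mathbb L$, and write $h_{a,j}=[\zeta^j]h_a$. In Proposition~\ref{prop:tail}, take $L_1\ge\max_{a\in\mathcal B}|h_{a,1}|$ and $R\ge m$.

Condition on the root lying in block $a$ and having degree $N'$, where $|N'-N|\le L_1$. Then $S$ is a sum of $N'$ independent copies of $W$ under $\nu_a$. By the Marcinkiewicz--Zygmund inequality,
\begin{equation}\label{eq:typ}
|S_j/N'-\E_{\nu_a}W_j|\le N^{-1/4}\qquad(1\le j\le R),
\end{equation}
outside an event whose probability decays faster than every power of $N$.

Assume \eqref{eq:typ}. Then $u_R=N'+O(1)$. Put $U_*=1-\zeta S(\zeta)$, which lies in $\mathbb L$ because walk counts are integers. By \eqref{eq:uR}, for $1\le j\le m$,
\[
[\zeta^j]\frac{U_*}{1-u_R\zeta}=u_R^j-\sum_{i<j}S_iu_R^{j-1-i}=\sum_{i=j}^RS_iu_R^{j-1-i}=\E_{\nu_a}W_j+o(1).
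\]
Thus $U_*/(1-u_R\zeta)=\alpha_a+o(1)$, uniformly on the event \eqref{eq:typ}.

Every $U\in\mathbb L$ has the form $hU_*$ with $h\in\mathbb L$. If $U/(1-u_R\zeta)\in V$, then $h$ lies in a fixed bounded, hence finite, subset of $\mathbb L$. For large $N$ this forces $h\alpha_a\in V$, and so $h\alpha_a=\alpha$. For that $h$, the value of $\eta$ is $1$. Since $[\zeta](hU_*)=[\zeta]h-N'$, we conclude that
\[
\varphi(u_R)=\begin{cases}\Phi(h_aU_*)&\text{if }a\in\mathcal B\text{ and }N'=N+h_{a,1},\\0&\text{otherwise.}\end{cases}
\]

Now apply Proposition~\ref{prop:tail} to each $f_i$ and sum with weights $\beta_i$. By the Cauchy--Schwarz inequality and \eqref{eq:ratio}, the failure of \eqref{eq:typ} is absorbed in the error term. We get, for every $\Phi$ and every $\gamma$,
\begin{equation}\label{eq:key}
\sum_{a\in\mathcal B}\beta_a\,p_a(N+h_{a,1})\,\E\big[\Phi(h_aU_*)\mid\text{block }a,\ S_0=N+h_{a,1}\big]=O(N^{-\gamma}p(N)).
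\end{equation}

\medskip\noindent\emph{Step 4: resolving the carries.}
We have $h_aU_*=h_a-\zeta\sum_ih_aW^{(i)}$, where the $W^{(i)}$ belong to the subtrees of the children. So the conditional expectations in \eqref{eq:key} are, up to factors depending only on $\Phi$, the coefficients of $\chi_a\psi_a^N$, where
\[
\psi_a(s)=\E_{\nu_a}\exp\Big(\sum_{j=1}^{m-1}s_j[\zeta^j](h_aW)\Big),\qquad
\chi_a(s)=\psi_a(s)^{h_{a,1}}\exp\Big(-\sum_{j=1}^{m-1}s_jh_{a,j+1}\Big).
\]
If $a\sim b$, then $h_a=h_b$, $\psi_a=\psi_b$ and $\chi_a=\chi_b$. We claim that, conversely, $\psi_a=\psi_b$ implies $a\sim b$.

Put $h=h_a/h_b$. Multiplication by $h_b^{-1}$ acts affinely on coefficients. Hence the coefficients of $\zeta,\dots,\zeta^{m-1}$ in $hW$ under $\nu_a$ have the same joint moments as those of $W$ under $\nu_b$. The first coefficient is an integer with all exponential moments. As in the proof of Proposition~\ref{prop:comp}, it has the same law on both sides, and the conditional means of the other coefficients given the first also agree.

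Under both $\nu_a$ and $\nu_b$, the variable $W_1$ is nonnegative and equals $0$ with positive probability. Therefore $[\zeta]h=0$. On the event $W_1=0$ the tree is a single node and $W=1$. Comparing conditional means on this event gives $h\equiv1$ modulo $\zeta^m$. By the choice of $m$, we have $a\sim b$, as claimed.

We may therefore group \eqref{eq:key} by classes and apply Proposition~\ref{prop:ind}. For the class of $a_0$ we have $h_a=1$, so
\[
\sum_{a\sim a_0}\beta_a\,p_a(N)=o(p(N)).
\]
All blocks in this sum belong to one $f_i$, and so share the same nonzero $\beta_a$. Hence $p_{a_0}(N)=o(p(N))$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:block}]
Allow blocks of size zero, so that both models have $q$ blocks. The differences $M_k(f)-M_k(f')$ are polynomials in the block sizes and the entries of $B$ and $B'$. By Hilbert's basis theorem, the ideal they generate is generated by the first $J(q)$ of them, for some $J(q)$. If these vanish, all vanish, and Theorem~\ref{thm:main} gives $\Lambda_f=\Lambda_{f'}$.

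For the second claim we use \eqref{eq:trees}. The densities of stars are the moments of $d$, so they determine its law. This law has $q$ atoms, so the two models have the same block sizes $\tau_a$ and degrees $d_a$, up to relabeling. The densities of double stars are $\sum_{a,b}\tau_a\tau_bB_{ab}d_a^id_b^j$ for $i,j\ge0$. They determine $B$, since the Vandermonde matrix of the $d_a$ is invertible.
\end{proof}

\subsection{General graphons}

In a connected graph of cycle rank at most $r$, every connected subgraph has cycle rank at most $r$. In particular, any two nodes have at most $r+1$ common neighbors.

\begin{prop}[A large eigenvalue forces a star]\label{prop:star}
Fix $r$ and $C$, and let $N$ be sufficiently large. Suppose that a graph has at most $N$ edges, that any two of its nodes have at most $r+1$ common neighbors, and that its spectral radius $\lambda$ satisfies $\lambda^2\ge N-C$. Then it has a node of degree at least $N-2C$.
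\end{prop}

\begin{proof}
Let $x$ be a nonnegative eigenvector for $\lambda$, with largest entry $x_v=1$. Then $\lambda\sum_yx_y=\sum_y\deg(y)x_y\le2N$, and
\[
\lambda^2=\sum_y(A^2)_{vy}x_y\le\deg(v)+2(r+1)N/\lambda .
\]
So $s:=N-\deg(v)=O(\sqrt N)$. Deleting $v$ leaves at most $s$ edges. The remaining adjacency matrix $Y$ has at most $2s$ nonzero rows, and $\|Y\|\le\sqrt{2s}=o(\lambda)$. If $g$ is the indicator vector of the neighbors of $v$, the eigenvalue equation gives
\[
\lambda^2=\sum_{k\ge0}\lambda^{-k}g^\top Y^kg\le\deg(v)+2s\cdot o(1)\le N-s/2 .
\]
Hence $s\le2C$.
\end{proof}

Fix a connected graph $F$ on $\{1,\dots,q\}$, with $q\ge2$ and cycle rank $r$. Given positive integers $N_1,\dots,N_j$, let $F_j$ be obtained by attaching $N_i$ new leaves to node $i$ for each $i\le j$. Thus $F_0=F$.

\begin{prop}[Rigidity]\label{prop:rigid}
Suppose that each $N_j$ is sufficiently large in terms of $F$ and $N_1,\dots,N_{j-1}$, and let $\lambda$ be the spectral radius of $F_q$. If a connected graph has cycle rank at most $r$, has at most $e(F_q)$ edges, and has $\lambda$ or $-\lambda$ as an eigenvalue, then it is isomorphic to $F_q$.
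\end{prop}

\begin{proof}
A \emph{marked graph} is a connected graph of cycle rank at most $r$ with a nonempty set $I$ of labeled nodes. Let $O$ be the set of unmarked nodes. The \emph{size} is the number of edges inside $O$. The graph is \emph{reduced} if no unmarked leaf is attached to a marked node. Put
\[
\Sigma(z)=A_{II}+A_{IO}(z-A_{OO})^{-1}A_{OI}.
\]
The expansion of $\Sigma$ in powers of $1/z$ has nonnegative coefficients. The coefficient of $1/z$ in $\Sigma_{ii}$ is the number of unmarked neighbors of $i$. Two marked graphs with the same labels are \emph{similar} if their matrices differ by $\Delta/z$ for a constant diagonal matrix $\Delta$.

For $0\le j<q$, mark the nodes $j+1,\dots,q$ of $F_j$. The result is reduced. We first prove the following by induction on $j$.
\begin{quote}
$(*_j)$ A reduced marked graph that is similar to $F_j$, and whose size is at most that of $F_j$, is isomorphic to $F_j$ as a marked graph.
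\end{quote}

For $j=0$ the size is zero, so $\Sigma=A_{II}+A_{IO}A_{OI}/z$. Similarity shows that $A_{II}$ is the adjacency matrix of $F$, and that no unmarked node has two marked neighbors. Every unmarked node is then a leaf attached to a marked node, so there are none.

Now let $1\le j<q$, and fix $N_1,\dots,N_{j-1}$ for which $(*_{j-1})$ holds. Suppose that $(*_j)$ fails for infinitely many values $N$ of $N_j$, with counterexamples $G_N$. Let $I=\{j+1,\dots,q\}$.

In the unmarked part of $F_j$, the component containing $j$ has spectral radius at least $\sqrt N$. It has a positive Perron vector and is adjacent to a marked node, so this eigenvalue is a pole of the matrix of $F_j$. By similarity, it is also an eigenvalue of the unmarked part of $G_N$, which has at most $N+O(1)$ edges. By Proposition~\ref{prop:star}, that part consists of a star with center $v$ and $N+O(1)$ edges, together with $O(1)$ other edges and some isolated nodes.

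Only $O(1)$ nodes of $G_N$ have two or more neighbors in $I\cup\{v\}$. Since $G_N$ is connected and reduced, all but $O(1)$ of its nodes are therefore unmarked leaves attached to $v$. Pass to a subsequence along which their number is $N+k$ for a fixed integer $k$, and along which removing them leaves a fixed graph $G$ with fixed $I$ and $v$. Give $v$ the label $j$. Then $G$ is a reduced marked graph.

Let $\Sigma$ and $\Sigma'$ be the matrices of $G$ and $F_{j-1}$. Taking a Schur complement at node $j$, the similarity of $G_N$ and $F_j$ reads
\[
\Sigma_{II}+\frac{\Sigma_{Ij}\Sigma_{jI}}{z-\Sigma_{jj}-(N+k)/z}
=\Sigma'_{II}+\frac{\Sigma'_{Ij}\Sigma'_{jI}}{z-\Sigma'_{jj}-N/z}+\frac\Delta z .
\]
Comparing coefficients of $1/z$ shows that $\Delta$ does not depend on $N$. The identity holds for infinitely many $N$, so it is an identity of rational functions of $N$ over $\R(z)$. Also $\Sigma'_{Ij}\neq0$, because $F$ is connected. Comparing the values at $N=\infty$, the poles and the residues gives
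\[
\Sigma_{II}=\Sigma'_{II}+\Delta/z,\qquad\Sigma_{jj}+k/z=\Sigma'_{jj},\qquad\Sigma_{Ij}=\pm\Sigma'_{Ij}.
\]
The sign is positive, since the coefficients are nonnegative. So $G$ is similar to $F_{j-1}$.

By the middle identity, $v$ has as many unmarked neighbors in $G_N$ as $j$ has in $F_j$. Hence the size of $G$ is at most that of $F_{j-1}$, and $(*_{j-1})$ gives $G\cong F_{j-1}$. The middle identity then gives $k=0$. So $G_N\cong F_j$, a contradiction. This proves $(*_j)$ for all large $N_j$.

Finally, suppose that the proposition fails for infinitely many values $N$ of $N_q$. Let $\lambda_N\ge\sqrt N$ be the spectral radius of $F_q$, and let $G_N$ be a counterexample with eigenvalue $\epsilon\lambda_N$, where $\epsilon=\pm1$. By Proposition~\ref{prop:star} and the argument above, along a subsequence $\epsilon$ is fixed and $G_N$ is a fixed reduced graph $G$ with $N+k$ leaves attached at its one marked node. Let $\Sigma$ and $\Sigma'$ be the scalar functions of $G$ and $F_{q-1}$. For large $N$ the two eigenvalue equations are
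\[
\lambda_N=\epsilon\Sigma(\epsilon\lambda_N)+(N+k)/\lambda_N,\qquad\lambda_N=\Sigma'(\lambda_N)+N/\lambda_N .
\]
So $\epsilon\Sigma(\epsilon z)+k/z=\Sigma'(z)$ for infinitely many $z$, and hence identically. If $\epsilon=-1$, nonnegativity forces the coefficients of the even powers of $1/z$ to vanish. In either case $\Sigma+k/z=\Sigma'$. As in the previous paragraph, $(*_{q-1})$ gives $G_N\cong F_q$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
The one-node graph is trivial, so let $F$ and $F_q$ be as in Proposition~\ref{prop:rigid}, and put $e=e(F_q)$. The coefficient of $c^e$ in the hypothesis gives
\begin{equation}\label{eq:coef}
\sum_Hw_k(H)\big(t(H,f)-t(H,f')\big)=0\qquad(k\ge1),
\end{equation}
where $H$ ranges over connected graphs with $e$ edges and cycle rank $r$. By inclusion and exclusion,
\[
|\mathrm{Aut}(H)|\,w_k(H)=\sum_{H'}(-1)^{e-e(H')}\sum_{\lambda'\in\mathrm{spec}(H')}(\lambda')^{2k},
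\]
where $H'$ ranges over the spanning subgraphs of $H$.

Thus \eqref{eq:coef} is a finite linear relation among sequences $(u^k)_{k\ge1}$ with $u>0$, and the coefficient of each of these must vanish. Take $u=\lambda^2$. A pair $(H,H')$ contributes only if a component of $H'$ has eigenvalue $\pm\lambda$. By Proposition~\ref{prop:rigid}, that component is $F_q$, which forces $H'=H\cong F_q$. This pair does contribute, so $t(F_q,f)=t(F_q,f')$.

We now remove the leaves, for $j=q,q-1,\dots,1$ in turn. Fix $N_1,\dots,N_{j-1}$ as in Proposition~\ref{prop:rigid}, and suppose that $t(F_j,f)=t(F_j,f')$ for all large $N_j$. Integrating out the leaves at $j$ gives $t(F_j,f)=\int y^{N_j}\,\tau_f(dy)$. Here $\tau_f$ is the image, under $x\mapsto d(x_j)$, of the measure with density $\prod_{uv\in E(F_{j-1})}f(x_u,x_v)$. It has no atom at $0$, because $j$ has a neighbor in $F$. Hence $\tau_f=\tau_{f'}$, and comparing total masses gives $t(F_{j-1},f)=t(F_{j-1},f')$. At $j=1$ this is the claim.
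\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gen}]
Part (a) follows from Theorem~\ref{thm:gen} with $r=0$ and from \eqref{eq:trees}, since a nonzero polynomial has finitely many roots.

For part (b), Theorem~\ref{thm:gen} gives $r$ and $k$ with $M_k^{(r)}(f;\cdot)\ne M_k^{(r)}(f';\cdot)$. The polynomials $n(n-1)\cdots(n-v+1)\rho^e$ are linearly independent, so the difference of the two expectations \eqref{eq:mean} is a nonzero polynomial in $(n,\rho)$. Its leading coefficient in $n$ vanishes for only finitely many $\rho$. For every other $\rho$, the difference is nonzero for all large $n$.
\end{proof}

\subsection{NCLM}

\begin{proof}[Proof of Theorem~\ref{thm:nclm}]
Let $\mathcal E$ be the set of $c>0$ for which two of the $K$ vectors $(\log M_k(cf_i))_{k\le J}$ coincide. By Corollary~\ref{cor:gen}(a), it is finite once $J$ is large. By \eqref{eq:trees}, the laws $\Lambda_{cf_i}$ are distinct for every $c>0$. So for degree-corrected blockmodels, Theorem~\ref{thm:main} removes each of the finitely many points of $\mathcal E$ after a further increase of $J$.

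Fix $c\notin\mathcal E$, and let $\Delta>0$ be the least distance between the $K$ vectors. By Proposition~\ref{prop:mom} and Markov's inequality, each $g_i$ lies within $\Delta/5$ of the vector of its population, except with probability at most $C(c)/n$. If this holds for all $T$ networks, then distances within clusters are at most $2\Delta/5$ and distances between clusters are at least $3\Delta/5$. Single linkage then recovers the clusters exactly.

For large $c$ we have $1\le M_k(cf_i)=O(c^k)$, and each pair of populations differs by at least $1$ in some $M_k$ with $k\le J$. Thus $\Delta=\Omega(c^{-J})$, and it suffices to estimate each $M_k$ to within a small multiple of $c^{-J}$. Proposition~\ref{prop:mom} then gives $C(c)=O(c^{6J})$.
\end{proof}

\end{document}
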